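\documentclass[DIV=14,letterpaper]{scrartcl}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{thm}{\hspace{6mm}Theorem}[section]
\newtheorem{pro}{\hspace{6mm}Proposition}[section]
\newtheorem{lem}{\hspace{6mm}Lemma}[section]

\newcommand{\V}[1]{\mathbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Cs}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Stagnation and a sharp restart threshold for GMRES on almost singular systems,
with application to weak Galerkin approximation of Stokes flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\textbf{Abstract.}
An isolated small eigenvalue $\lambda$ delays full GMRES by $O(\log(1/|\lambda|))$ steps.
We show that it can stop restarted GMRES permanently, and we determine the restart length at which this happens.
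The setting is a perturbation of size $O(|\lambda|^c)$ of a Hilbert space operator with a simple isolated zero
eigenvalue, whose remaining spectrum has a continuous Green function with value $g_0>0$ at the origin.
Under a generic condition on the left null vector, the threshold is $(1+o(1))\log(1/|\lambda|)/g_0$.
Above it the method converges for every initial residual. Below it the residuals converge to a nonzero vector
for an open set of initial residuals. If the operators are self-adjoint in an equivalent inner product,
with spectrum on intervals where the left null vector has positive spectral density, then the method
stagnates for every cyclic initial residual and every restart length from a constant up to the threshold.
We apply the analysis to the two-dimensional weak Galerkin Stokes system with weakly pinned pressure,
block triangular preconditioning and the Euclidean inner product. On every polygon there is a family of
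uniformly refined meshes for which, at a fixed relative pinning strength, convergence from all initial guesses
requires a restart length of exact order $\log(1/h)$. Without pinning, a fixed restart length suffices.

\section{Introduction}
\label{SEC:intro}

Our model problem is the Stokes system
\begin{equation}
-\mu\Delta\V{u}+\nabla p=\V{f},\quad \nabla\cdot\V{u}=0\quad\text{in }\Omega,
\qquad \V{u}=\V{g}\quad\text{on }\partial\Omega,
\label{stokes}
\end{equation}
on a bounded, connected Lipschitz polygon $\Omega\subset\R^2$, with viscosity $\mu>0$.
The pressure is determined up to a constant, which is often removed by pinning the discrete pressure on one element.
Huang and Wang \cite{HW24} studied this device for the lowest-order weak Galerkin (WG) method.
They observed that it produces an almost singular system, in which the preconditioned matrix has one small
eigenvalue $\lambda$ and all other eigenvalues lie in a fixed positive interval. They showed that the
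generalized minimal residual method (GMRES) \cite{SS86} with a block triangular preconditioner then needs
only $O(\log(1/\lambda))$ additional steps.

That estimate concerns full GMRES. The computations in \cite{HW24} restart the method every 30 steps,
and restarting is the usual practice for large problems. We ask what remains of the logarithmic estimate for
GMRES($m$), the method restarted every $m$ steps. If the matrix is symmetric positive definite, GMRES($m$)
converges for every $m$, and a small eigenvalue can only slow it down. We show that the behavior is different when
the left and right eigenvectors belonging to $\lambda$ point in different directions. The residual is then
drawn towards the left eigenvector and can stay near it forever.

Our results, all in exact arithmetic, are the following.
\begin{itemize}
\item \emph{A sharp threshold} (Theorem~\ref{thm:threshold}). Consider perturbations of size $O(|\lambda|^c)$ of
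a singular operator, which need not be normal or diagonalizable. Suppose that its zero eigenvalue is simple and isolated,
and that the rest of its spectrum has a continuous Green function with value $g_0>0$ at the origin.
Put $m_*=\log(1/|\lambda|)/g_0$, fix $\theta\in(0,1)$, and let $|\lambda|$ be small. For $m\ge(1+\theta)m_*$, GMRES($m$) converges rapidly
for every initial residual. For $m\le(1-\theta)m_*$ it fails on an open set, provided that the left null vector
satisfies a regularity condition. We prove that this condition is generic.
\item \emph{Failure for generic data} (Theorem~\ref{thm:generic}). Suppose also that the operators are self-adjoint in
an equivalent inner product, and that the nonzero spectrum consists of intervals on which the left null vector has positive
spectral density. Then every cyclic initial residual leads to permanent stagnation for
$m_0\le m\le(1-\theta)m_*$ and small $|\lambda|$, where $m_0$ does not depend on $\lambda$. Varying the restart length below $(1-\theta)m_*$ after the first cycle does not help.
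\item \emph{The Stokes system} (Proposition~\ref{pro:suff} and Theorem~\ref{thm:stokes}).
Consider the block triangular solver of \cite{HW24}, with exact leading block, the Euclidean inner product and relative pinning strength at most one.
For uniform refinements of any coarse mesh satisfying a simple local condition, no fixed restart length gives convergence
from all initial guesses. On every polygon there are coarse meshes for which the necessary restart length is at least of
order $\log(1/h)$. For a fixed relative pinning strength this order is also sufficient.
\end{itemize}
The number $m_*$ is asymptotically the length of the plateau in the convergence curve of full GMRES.
In the setting of Theorem~\ref{thm:generic}, therefore, a single cycle has to cross the entire plateau,
and the progress of shorter cycles does not add up.

The delay caused by outliers in full GMRES is classical \cite{CIKM96}, as is the role of the Green function \cite{DTT98}.
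The convergence half of our threshold follows these ideas. The stagnation half is the new part.
Brown and Walker \cite{BW97} showed that the behavior of full GMRES on singular and nearly singular systems depends on whether the
left and right null spaces coincide. The harm done by small eigenvalues under restarting is the motivation for deflation \cite{Mor95}.
Vectors on which a cycle makes no progress are studied in \cite{FJKM96,ZOE03}, and conditions that exclude them in \cite{SS08}.
Such vectors normally form a set of measure zero, so their existence alone does not show that other initial residuals fail.
Embree \cite{Emb03} exhibited regions of stagnation for small examples with $m=1,2$, and
Vecharynski and Langou \cite{VL11} constructed systems with a prescribed finite convergence history.
The limiting directions of restarted iterations for Hermitian matrices are treated in \cite{CST26}.
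We are not aware of an earlier sharp restart threshold for almost singular systems, or of a proof of stagnation for generic data at
arbitrarily large restart lengths. Other regularizations of the WG Stokes system are analyzed in \cite{HW25}.

Section~\ref{SEC:formulation} describes the Stokes system and gives restart lengths that suffice for it.
Section~\ref{SEC:threshold} proves the general threshold, and Section~\ref{SEC:generic} proves stagnation for cyclic initial residuals.
Section~\ref{SEC:stokes} returns to Stokes flow, and Section~\ref{SEC:conclusions} concludes.
Two spectral properties of the continuous Schur complement are proved in Appendix~\ref{appendix}.

\section{The pinned weak Galerkin system and restarted GMRES}
\label{SEC:formulation}

Let $\mathcal{T}_0$ be a conforming triangulation of $\Omega$. For $h=2^{-j}$, $j\ge1$, let $\mathcal{T}_h$ be obtained from it
by $j$ uniform refinements, each of which joins the edge midpoints of every triangle.
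Let $\rho(x)$ be the area of the triangle of $\mathcal{T}_0$ containing $x$, so that $|K|=h^2\rho$ on each $K\in\mathcal{T}_h$.

The lowest-order WG velocity has one value $u_K^\circ$ on each triangle and one on each edge, and the pressure is piecewise constant.
The edge values define a Crouzeix--Raviart function $u^{\rm CR}$ \cite{CR73}. By the formulas in \cite[Section~2]{HW24},
the weak gradient of each velocity component on $K$ is
\[
\nabla u^{\rm CR}+C_K(\bar u_K-u_K^\circ)(\V{x}-\V{x}_K),
\]
where $\bar u_K$ is the mean of the three edge values, $\V{x}_K$ is the centroid and $C_K>0$.
The two terms are orthogonal in $L^2(K)$, and the weak divergence is the elementwise divergence of $\V{u}^{\rm CR}$.
Hence the WG and Crouzeix--Raviart methods have the same pressure Schur complement.

Let $A$, $B$ and $M$ be the WG stiffness, divergence and pressure mass matrices, and let $D=\operatorname{diag}(d_{11},0,\dots,0)$
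pin the pressure on an element $K_1$. The rescaled matrix and the preconditioner of \cite{HW24} are
\[
\mathcal{A}=\begin{bmatrix}A&-B^T\\-B&-\mu D\end{bmatrix},\qquad
\mathcal{P}=\begin{bmatrix}A&0\\-B&-M\end{bmatrix}.
\]
With $Z=A^{-1}B^T$ and $G_0=M^{-1}BA^{-1}B^T$, we have
\begin{equation}
T=\mathcal{P}^{-1}\mathcal{A}=\begin{bmatrix}I&-Z\\0&G\end{bmatrix},\qquad
Gp=G_0p+\tau\one_{K_1}p,\qquad \tau=\frac{\mu d_{11}}{|K_1|}.
\label{T}
\end{equation}
We call $\tau$ the relative pinning strength and assume $0\le\tau\le1$. This includes the range in which the GMRES bound of \cite{HW24} is proved.

We recall three facts from \cite{HW24}. The Euclidean norm of $Z$ is bounded independently of $h$.
The operator $G_0$ is self-adjoint in $L^2(\Omega)$ and annihilates constants.
Its other eigenvalues lie in $[\beta^2,2]$, where $\beta\in(0,1]$ is a mesh-independent lower bound for the inf-sup constant.

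\begin{lem}
\label{lem:eig}
For $0<\tau\le1$, the smallest eigenvalue $\lambda_1$ of $G$ satisfies
\[
\frac{\beta^2}{3}\,\frac{\tau|K_1|}{|\Omega|}\le\lambda_1\le\frac{\tau|K_1|}{|\Omega|},
\]
and the other eigenvalues lie in $[\beta^2,3]$.
\end{lem}

\begin{proof}
The last assertion follows from $G_0\le G\le G_0+I$. The upper bound is the Rayleigh quotient of a constant.
For the lower bound write $p=\bar p+y$, with $\bar p$ constant and $y$ of mean zero. Since
$|K_1|\bar p^2\le2\|p\|_{L^2(K_1)}^2+2\|y\|_{L^2}^2$, we get
\[
\|p\|_{L^2}^2\le\frac{3|\Omega|}{|K_1|}\big(\|p\|_{L^2(K_1)}^2+\|y\|_{L^2}^2\big)
\le\frac{3|\Omega|}{\beta^2\tau|K_1|}(Gp,p)_{L^2}. \qedhere
\]
\end{proof}

The quantity $\tau|K_1|/|\Omega|$ is stated as a lower bound for $\lambda_1$ in the first version of \cite{HW24}.
Lemma~\ref{lem:eig} shows that it is an upper bound of the correct order, so the conclusions drawn there about full GMRES are unaffected.

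We next describe GMRES($m$) for a bounded operator $T$ on a real Hilbert space with inner product $\ip{\cdot}{\cdot}$ and norm $\|\cdot\|$.
Let $\Q_m$ be the space of real polynomials of degree at most $m$ that vanish at zero, and let $|q|$ be the sum of the absolute values
of the coefficients of $q$. One cycle maps the residual $r_k$ to
\[
r_{k+1}=r_k-q_k(T)r_k,
\]
where $q_k\in\Q_m$ minimizes $\|r_{k+1}\|$. Put $d_k=\|q_k(T)r_k\|$. Since $q_k(T)r_k$ is an orthogonal projection of $r_k$,
\begin{equation}
\ip{q(T)r_k}{r_{k+1}}=0\quad(q\in\Q_m),\qquad
d_k^2=\ip{q_k(T)r_k}{r_k}=\|r_k\|^2-\|r_{k+1}\|^2 .
\label{cycle}
\end{equation}
Multiplying $r_0$ by a scalar multiplies every $r_k$ by the same scalar.
For the Stokes system we always use left preconditioning and the Euclidean inner product of coefficient vectors.

\begin{pro}
\label{pro:suff}
There is a constant $C_0$, depending only on $\mathcal{T}_0$, such that every cycle of GMRES($m$) for \eqref{T} at least halves the residual norm
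in each of the following cases:
\begin{itemize}
\item[(i)] $0<\tau\le1$ and $m\ge C_0\log(1/(\tau h))$;
\item[(ii)] $\tau=0$, the system is consistent, and $m\ge C_0$.
\end{itemize}
\end{pro}

\begin{proof}
As in \cite[Appendix~A]{HW24}, every polynomial $\phi$ satisfies
\[
(I-T)\phi(T)=\begin{bmatrix}0&Z\phi(G)\\0&(I-G)\phi(G)\end{bmatrix}.
\]
Let $p_n$ be the Chebyshev polynomial for $[\beta^2,3]$ of degree $n$, normalized by $p_n(0)=1$.
On that interval $|p_n|\le2\big((\sqrt3-\beta)/(\sqrt3+\beta)\big)^n$.
For (i) take $\phi(x)=(1-x/\lambda_1)p_{m-2}(x)$ and use Lemma~\ref{lem:eig}.
For (ii) the pressure component of the residual has mean zero, and we take $\phi=p_{m-1}$.
In both cases we use that the $L^2$ norm of a pressure is uniformly equivalent to $h$ times its Euclidean norm.
\end{proof}

\section{The restart threshold for almost singular operators}
\label{SEC:threshold}

We begin with a criterion for permanent stagnation. It applies near a vector on which polynomials in the adjoint $T^*$ are much smaller
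than the same polynomials in $T$, and it does not involve the dimension or the spectrum.

\begin{lem}
\label{lem:trap}
Let $\|z\|=1$, $\kappa\ge1$ and $0\le\gamma\le1/(32\kappa)$. Suppose that
\begin{equation}
\|q(T)\|\le\kappa\|q(T)z\|,\qquad \|q(T)^*z\|\le\gamma\|q(T)z\|\qquad(q\in\Q_m).
\label{trap}
\end{equation}
If $\|r_0-z\|\le1/(32\kappa)$, then the residuals of GMRES($m$) converge to a vector $r_\infty$ with $\|r_\infty\|\ge\frac12\|r_0\|$.
\end{lem}

\begin{proof}
Let $\mathcal{B}$ be the closed ball of radius $1/(4\kappa)$ about $z$. For $r\in\mathcal{B}$ and $q\in\Q_m$, \eqref{trap} gives
\begin{equation}
\|q(T)r\|\ge\tfrac34\|q(T)z\|,\qquad
\|q(T)^*r\|\le(\gamma+\tfrac14)\|q(T)z\|\le\tfrac12\|q(T)r\| .
\label{ball}
\end{equation}
By \eqref{cycle},
\[
d_0^2=\ip{q_0(T)r_0}{r_0-z}+\ip{r_0}{q_0(T)^*z}\le\Big(\frac1{32\kappa}+\frac43\gamma\|r_0\|\Big)d_0 ,
\]
so $d_0\le3/(32\kappa)$. Suppose that $r_{k+1}\in\mathcal{B}$. Since $r_{k+1}$ is orthogonal to $q_{k+1}(T)r_k$,
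\[
d_{k+1}^2=\ip{q_{k+1}(T)r_{k+1}}{r_{k+1}}=\ip{r_{k+1}-r_k}{q_{k+1}(T)^*r_{k+1}}\le\tfrac12d_kd_{k+1},
\]
where the last step uses \eqref{ball}. By induction, $d_k\le2^{-k}d_0$ and $\|r_k-z\|\le7/(32\kappa)$ for all $k$.
Thus $r_k$ converges to a vector of norm at least $3/4$, while $\|r_0\|\le33/32$.
\end{proof}

The lemma has an immediate consequence for matrices of fixed order.

\begin{pro}
\label{pro:matrix}
Let $T_0\in\R^{n\times n}$, let $T_0^Tw=0$ with $\|w\|=1$, and suppose that $T_0w,\dots,T_0^mw$ are linearly independent.
Then GMRES($m$) fails to converge for all $(T,r_0)$ in a neighborhood of $(T_0,w)$.
If $m=n-1$ and $r_0$ is a standard Gaussian vector, then the probability that $r_k\to0$ tends to zero as $T\to T_0$.
\end{pro}

\begin{proof}
There are constants $a,C>0$ such that $\|q(T)w\|\ge a|q|$ and $\|q(T)\|\le C|q|$ for $q\in\Q_m$ and $T$ near $T_0$.
Since $q(T_0)^Tw=0$, we also have $\|q(T)^Tw\|\le C\|T-T_0\|\,|q|$. Lemma~\ref{lem:trap} gives the first assertion.

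Now let $m=n-1$. The conditions that $\ip{r_0}{w}\ne0$ and that $T_0r_0,\dots,T_0^mr_0$ are independent hold at $r_0=w$,
and hence outside a proper algebraic set. When they hold, these $m$ vectors span $w^\perp$.
Therefore $r_1\to\ip{r_0}{w}w$ as $T\to T_0$, and the first assertion applies to $r_1/\ip{r_0}{w}$.
Dominated convergence completes the proof.
\end{proof}

To let the restart length grow as the eigenvalue shrinks, we work in infinite dimensions. Spectra refer to the complexified space.
We assume the following for the rest of this section and in the next.
\begin{itemize}
\item[(H1)] $T_0$ is bounded, and zero is an isolated, algebraically simple eigenvalue of $T_0$. The unit vector $w$ spans $\ker T_0^*$.
\item[(H2)] Let $E$ be the nonzero spectrum of $T_0$ together with the bounded components of its complement.
Then $0\notin E$, and the Green function $g_E$ of $\mathbb{C}\setminus E$ with pole at infinity exists and is continuous when extended by zero to $E$.
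\item[(H3)] For real $\lambda\ne0$ tending to zero, $T_\lambda$ is a bounded operator with eigenvalue $\lambda$, and
$\|T_\lambda-T_0\|=O(|\lambda|^c)$ for some fixed $c>0$.
\end{itemize}
The continuity in (H2) holds, for example, if $E$ has finitely many components and none is a point \cite{Ran95}. We put
\[
g_0=g_E(0)>0,\qquad m_*=\frac{\log(1/|\lambda|)}{g_0},\qquad \|q\|_E=\max_{x\in E}|q(x)| .
\]
For $E=[a,b]\subset(0,\infty)$, we have $g_0=\log\big((\sqrt b+\sqrt a)/(\sqrt b-\sqrt a)\big)$.

We use two facts from potential theory \cite[Section~5.5]{Ran95}.
The Bernstein--Walsh inequality states that $|p(x)|\le e^{ng_E(x)}\|p\|_E$ for polynomials of degree at most $n$.
Conversely, there are polynomials $p_n$ of degree at most $n$ with $p_n(0)=1$ and $\|p_n\|_E=e^{-(g_0+o(1))n}$.
They can be taken real, because $E$ is symmetric about the real axis.
Applying the first fact to $q(x)/x$, we find that for fixed $\theta\in(0,1)$ and small $|\lambda|$,
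\begin{equation}
|q(\lambda)|\le|\lambda|^{\theta/2}\|q\|_E\qquad\big(q\in\Q_m,\ m\le(1-\theta)m_*\big).
\label{small}
\end{equation}

We call $w$ \emph{regular} if for every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that
\begin{equation}
\|q\|_E\le C_\varepsilon e^{\varepsilon m}\|q(T_0)w\|\qquad(q\in\Q_m,\ m\ge1).
\label{regular}
\end{equation}
This is an operator form of the regularity of measures used in the theory of orthogonal polynomials \cite{ST92}.
It implies $T_0w\ne0$, so the left and right null vectors are not parallel.

\begin{thm}
\label{thm:threshold}
Assume (H1)--(H3) and fix $\theta\in(0,1)$. For all sufficiently small $|\lambda|$, GMRES($m$) applied to $T_\lambda$ has the following properties.
\begin{itemize}
\item[(i)] If $m\ge(1+\theta)m_*$, then $\|r_{k+1}\|\le|\lambda|^{\theta/2}\|r_k\|$ for every $r_0$ and every $k$.
\item[(ii)] If $w$ is regular, $m\le(1-\theta)m_*$ and $\|r_0-w\|\le|\lambda|^\theta$, then $r_k$ converges to a vector
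$r_\infty$ with $\|r_\infty\|\ge\frac12\|r_0\|$.
\end{itemize}
\end{thm}

\begin{proof}
Fix $\varepsilon\in(0,g_0/2)$, to be chosen below. Constants $C$ may depend on $\varepsilon$ but not on $\lambda$ or $m$.
Let $\Gamma$ be a contour in $\{g_E<\varepsilon\}\setminus E$ that winds once around $E$ and not around zero.
For small $|\lambda|$, the spectrum of $T_\lambda$ consists of the simple eigenvalue $\lambda$ and a part enclosed by $\Gamma$.
The spectral projection $\Pi_\lambda$ of $\lambda$ and the resolvent on $\Gamma$ are uniformly bounded. For every polynomial $p$,
\begin{equation}
p(T_\lambda)=p(\lambda)\Pi_\lambda+\frac1{2\pi i}\int_\Gamma p(x)(x-T_\lambda)^{-1}\,dx,
\label{cauchy}
\end{equation}
and the same formula holds for $\lambda=0$.

For (i), take $p(x)=(1-x/\lambda)p_{m-1}(x)$. Then
$\|p(T_\lambda)\|\le C|\lambda|^{-1}e^{-(g_0-2\varepsilon)m}$.
If $\varepsilon$ is small enough, this is at most $|\lambda|^{\theta/2}$ for small $|\lambda|$.

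For (ii), put $b=\min(c,\theta/2)$ and $\varepsilon=bg_0/8$. Then $\Lambda=e^{\varepsilon m}\le|\lambda|^{-b/8}$.
For $q\in\Q_m$, \eqref{small}, \eqref{cauchy} and the resolvent identity give
\[
\|q(T_\lambda)\|\le C\Lambda\|q\|_E,\qquad \|q(T_\lambda)-q(T_0)\|\le C\Lambda|\lambda|^b\|q\|_E .
\]
We have $q(T_0)^*w=0$ and $\Lambda^2|\lambda|^b\to0$. Together with \eqref{regular}, the second estimate therefore yields
\[
\|q(T_\lambda)w\|\ge\frac{\|q\|_E}{C\Lambda},\qquad \|q(T_\lambda)^*w\|\le C\Lambda|\lambda|^b\|q\|_E .
\]
Thus \eqref{trap} holds with $z=w$, $\kappa=C\Lambda^2$ and $\gamma=C\Lambda^2|\lambda|^b$.
Both $\gamma\kappa$ and $\kappa|\lambda|^\theta$ tend to zero, uniformly in $m$. Lemma~\ref{lem:trap} gives the conclusion.
\end{proof}

Some condition on $w$ is needed in (ii), as the symmetric positive definite case shows.
We now prove that regularity is generic, whatever $T_0$ does on its range.
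This range is $w^\perp$, so $T_0$ is determined by its restriction $R$ to $w^\perp$ and by the vector $a=T_0w\in w^\perp$.
Changing $a$ does not affect (H1) or (H2).

\begin{pro}
\label{pro:prevalent}
Fix $w$ and $R$. There is a random vector $\eta\in w^\perp$ with compact support such that, for every $a\in w^\perp$,
the choice $T_0w=a+\eta$ makes $w$ regular almost surely.
Thus regularity holds for a set of vectors $T_0w$ that is prevalent in the sense of \cite{HSY92}, and in particular dense.
\end{pro}

\begin{proof}
For $q(x)=xp(x)$ we have $q(T_0)w=p(R)T_0w$. Let $x_{m1},\dots,x_{mm}$ be Fekete points of $\partial E$.
Their Lagrange polynomials are bounded by one on $\partial E$, so $\max_j|p(x_{mj})|\ge\|p\|_E/m$ when $\deg p<m$.
Each $x_{mj}$ is a boundary point of the spectrum of $R$, so $\bar x_{mj}$ is an approximate eigenvalue of $R^*$.
The polynomials of degree less than $m$ form a finite-dimensional space. Hence there are complex unit vectors $u_{mj}$ with
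\[
\big\|\big(p(R)-p(x_{mj})\big)^*u_{mj}\big\|\le2^{-m}\|p\|_E\qquad(\deg p<m).
\]
It follows that, for every $y\in w^\perp$,
\begin{equation}
\|p(R)y\|\ge\Big(\frac1m\min_j|\ip{y}{u_{mj}}|-2^{-m}\|y\|\Big)\|p\|_E .
\label{fekete}
\end{equation}
Choose real unit vectors $e_{mj}\in w^\perp$ with $|\ip{e_{mj}}{u_{mj}}|\ge1/2$. Put
$\eta=\sum_{m,j}m^{-3}t_{mj}e_{mj}$, where the $t_{mj}$ are independent and uniform on $[-1,1]$.
Conditioning on all variables except $t_{mj}$ shows that $|\ip{a+\eta}{u_{mj}}|<m^{-6}$ has probability at most $2m^{-3}$.
These probabilities are summable over $m$ and $j\le m$. By the Borel--Cantelli lemma and \eqref{fekete},
almost surely $\|p(R)(a+\eta)\|\ge\frac12m^{-7}\|p\|_E$ for all large $m$ and all $p$ of degree less than $m$.
Since the spaces $\Q_m$ are nested, this implies \eqref{regular}.
\end{proof}

Lower bounds for $\|p(R)y\|$ that hold for all polynomials at once go back to M\"uller \cite{Mul92}.

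\section{Stagnation for cyclic initial residuals}
\label{SEC:generic}

The ball in Theorem~\ref{thm:threshold}(ii) shrinks as $\lambda\to0$, so that theorem leaves open whether a given initial residual is affected.
In this section we answer this question for operators that are self-adjoint in a second inner product,
as happens when a symmetric problem is preconditioned from one side by a positive definite operator.
In addition to (H1)--(H3) we assume the following. Here $\one_X(T)$ denotes a spectral projection, and $|X|$ the Lebesgue measure of $X$.
\begin{itemize}
\item[(H4)] $T_0$ and all $T_\lambda$ are self-adjoint in one inner product whose norm $\tn{\cdot}$ is equivalent to $\|\cdot\|$.
\item[(H5)] $E$ is a finite union of nondegenerate intervals, and $\one_X(T_0)w\ne0$ for every Borel set $X\subset E$ with $|X|>0$.
\end{itemize}
The condition on $w$ says that its spectral measure has positive density almost everywhere on $E$.
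GMRES still minimizes the original norm $\|\cdot\|$, and $T_0^*$ is still the adjoint for that norm.

We need the Remez inequality \cite[Section~5.1]{BE95}. If a real polynomial $s$ of degree at most $m$ satisfies $|s(x)|\le t$ on an interval $J$,
except on a subset of measure at most $\eta|J|$ with $\eta<1$, then
\begin{equation}
\max_{x\in J}|s(x)|\le\Big(\frac{1+\sqrt\eta}{1-\sqrt\eta}\Big)^mt .
\label{remez}
\end{equation}
Fix $\theta\in(0,1)$ and put
\[
\bar m=\lfloor(1-\theta)m_*\rfloor,\qquad \Lambda=e^{\theta g_0\bar m/12}\le|\lambda|^{-\theta/12}.
\]

\begin{lem}
\label{lem:spread}
Assume (H1)--(H5), and let $y$ satisfy the condition imposed on $w$ in (H5). There is $c_y>0$ such that the following hold
for all small $|\lambda|$ and all real polynomials $s$ of degree at most $\bar m$.
\begin{itemize}
\item[(a)] Let $t>0$ and $X=\{x\in E:|s(x)|>t\}$. If $\tn{\one_X(T_\lambda)y}\le c_y$, then $\|s\|_E\le\Lambda t$.
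\item[(b)] If $\tn{r-y}\le c_y/2$, then $\|s\|_E\le(2\Lambda/c_y)\tn{s(T_\lambda)r}$.
\end{itemize}
\end{lem}

\begin{proof}
Apply \eqref{remez} on each of the $n_E$ components of $E$. This gives $\eta>0$, independent of $\lambda$,
such that $|X|\le\eta$ implies $\|s\|_E\le\Lambda t$.
Lebesgue measure on $E$ is absolutely continuous with respect to the spectral measure of $y$.
Hence there is $c_y>0$ such that $\tn{\one_Y(T_0)y}\ge3c_y$ whenever $Y\subset E$ and $|Y|\ge\eta/2$.

Suppose that $|X|>\eta$. The set $X$ is a union of at most $\bar m+n_E$ intervals.
Shorten each by $\ell=\eta/(4(\bar m+n_E))$ at both ends, and call the union of the remaining intervals $Y$. Then $|Y|\ge\eta/2$.
For each interval $J$ of $Y$, the Davis--Kahan $\sin\Theta$ theorem \cite{DK70} gives
\[
\tn{\one_J(T_0)\one_{\R\setminus X}(T_\lambda)}\le\tn{T_\lambda-T_0}/\ell .
\]
Summing over $J$, we obtain
\[
3c_y\le\tn{\one_Y(T_0)y}\le\tn{\one_X(T_\lambda)y}+O(\bar m^2|\lambda|^c).
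\]
For small $|\lambda|$ this contradicts the hypothesis of (a), and so (a) holds.
For (b), take any $t>2\tn{s(T_\lambda)r}/c_y$. Then $\tn{\one_X(T_\lambda)r}\le\tn{s(T_\lambda)r}/t\le c_y/2$, and (a) applies.
\end{proof}

A vector $\hat r$ is \emph{cyclic} if the vectors $p(T_0)\hat r$, with $p$ a polynomial, are dense.
If the spectrum of $T_0$ has multiplicity one, the cyclic vectors form a dense $G_\delta$ set.
The next theorem uses only a weaker property.

\begin{thm}
\label{thm:generic}
Assume (H1)--(H5). Let $w$ belong to the closure of $\{p(T_0)\hat r\}$, as it does when $\hat r$ is cyclic. Then $\ip{\hat r}{w}\ne0$.
For every $\theta\in(0,1)$ and $\delta>0$ there are $m_0$, $\delta_0>0$ and $\lambda_0>0$ with the following property.
If $0<|\lambda|<\lambda_0$, $\|r_0-\hat r\|\le\delta_0$ and $m_0\le m\le(1-\theta)m_*$, then the residuals of GMRES($m$) for $T_\lambda$ satisfy
\begin{equation}
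\big\|r_k-\ip{\hat r}{w}w\big\|\le\delta\qquad\text{for all }k\ge1 .
\label{forever}
\end{equation}
The same holds if the restart length changes from cycle to cycle, provided that the first is at least $m_0$ and none exceeds $(1-\theta)m_*$.
\end{thm}

\begin{proof}
Since $\ip{p(T_0)\hat r}{w}=p(0)\ip{\hat r}{w}$, the hypothesis implies $\ip{\hat r}{w}\ne0$. We scale so that $\ip{\hat r}{w}=1$.
If $\one_X(T_0)\hat r=0$, then $\one_X(T_0)w=0$. Hence Lemma~\ref{lem:spread} applies to $\hat r$ as well as to $w$.
We decrease $\delta$ so that $\delta<1$ and so that $\|x\|\le\delta$ implies $\tn{x}\le c_w/3$.
Below, $C$ is independent of $\lambda$, $k$ and the restart lengths.

\emph{Step 1: the first cycle.}
There is a polynomial $p_0$ with $p_0(0)=1$ and $\|p_0(T_0)\hat r\|^2\le1+\delta^2/8$. Let $m_0=\max(1,\deg p_0)$.
Let $w_\lambda$ be a unit vector with $T_\lambda^*w_\lambda=\lambda w_\lambda$, with its sign chosen so that $w_\lambda\to w$, and put
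$\alpha_k=\ip{r_k}{w_\lambda}$. For small $\delta_0$ and $\lambda_0$ we have $\tn{r_0-\hat r}\le c_{\hat r}/2$ and
\[
\alpha_0\ge1-\delta^2/16,\qquad \|w_\lambda-w\|\le\delta/4,\qquad
\|r_k\|^2\le\|p_0(T_\lambda)r_0\|^2\le1+\delta^2/4\quad(k\ge1).
\]
We shall prove by induction that
\begin{equation}
\alpha_k\ge1-\delta^2/8 .
\label{induction}
\end{equation}
For $k\ge1$ this gives $\|r_k-w_\lambda\|^2=\|r_k\|^2-2\alpha_k+1\le\delta^2/2$, and hence \eqref{forever}.
Assume that \eqref{induction} holds up to the index $k$. Then $\tn{r_j-w}\le c_w/3$ for $1\le j\le k$.

\emph{Step 2: the squares of the cycle polynomials.}
Lemma~\ref{lem:spread}(b) gives $\|q_j\|_E\le C\Lambda d_j$ for $0\le j\le k$. By \eqref{cycle}, $\sum_jd_j^2\le\|r_0\|^2$. Therefore
\begin{equation}
\sum_{j=0}^k\|q_j\|_E^2\le C\Lambda^2 .
\label{squares}
\end{equation}

\emph{Step 3: the sum of the cycle polynomials.}
Call a run of indices $i\le j<l$, with $1\le i\le l\le k$, \emph{quiet} if $\sum_{i\le j<l}\|q_j\|_E^2\le1/4$.
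For such a run put
\[
s=\sum_{i\le j<l}q_j\in\Q_{\bar m},\qquad \phi=\prod_{i\le j<l}(1-q_j),
\]
so that $r_l=\phi(T_\lambda)r_i$. Since $|\log(1-x)+x|\le x^2$ for $|x|\le1/2$, we have $|\log\phi(x)+s(x)|\le1/4$ on $E$.
Let $P_\pm$ be the spectral projections of $T_\lambda$ for the sets $\{x\in E:\pm s(x)>2\}$.
On the first set $0<\phi<1/3$, and on the second $\phi>3$. Thus
\[
\tn{P_+r_l}\le\tfrac13\tn{P_+r_i},\qquad \tn{P_-r_i}\le\tfrac13\tn{P_-r_l}.
\]
Both $r_i$ and $r_l$ are within $c_w/3$ of $w$. Hence
$\tn{P_\pm w}-c_w/3\le\frac13(\tn{P_\pm w}+c_w/3)$, that is, $\tn{P_\pm w}\le2c_w/3$.
The two projections are mutually orthogonal, so $\tn{(P_++P_-)w}\le c_w$.
Lemma~\ref{lem:spread}(a) now gives $\|s\|_E\le2\Lambda$, however long the run is.

Partition $\{1,\dots,k-1\}$ by taking a longest quiet run, possibly empty, then one further index, and repeating.
Each run together with the index that follows it contributes more than $1/4$ to \eqref{squares}.
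There are therefore at most $C\Lambda^2$ runs and single indices. Each single index, and each of the indices $0$ and $k$, has
$\|q_j\|_E\le C\Lambda$. It follows that
\begin{equation}
\Big\|\sum_{j=0}^kq_j\Big\|_E\le C\Lambda^3 .
\label{sum}
\end{equation}

\emph{Step 4: the small eigenvalue.}
The polynomial in \eqref{sum} belongs to $\Q_{\bar m}$. By \eqref{small}, \eqref{squares} and \eqref{sum},
\[
\Big|\sum_{j=0}^kq_j(\lambda)\Big|+\sum_{j=0}^kq_j(\lambda)^2\le C|\lambda|^{\theta/4}.
\]
For small $\lambda_0$, each $|q_j(\lambda)|$ is at most $1/2$, and so
\[
\alpha_{k+1}=\alpha_0\prod_{j=0}^k\big(1-q_j(\lambda)\big)\ge\alpha_0\exp\big(-C|\lambda|^{\theta/4}\big)\ge1-\delta^2/8 .
\]
Since $\lambda_0$ does not depend on $k$, the induction is complete.
\end{proof}

Together with Theorem~\ref{thm:threshold}(i), this shows that $m_*$ is the threshold for each cyclic initial residual separately.
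The case $k=1$ shows that full GMRES stays at the level $|\ip{\hat r}{w}|$ until step $(1+o(1))m_*$.
The proof also explains why later cycles do not add up. Most of the polynomials $q_j$ are small on $E$, so their combined effect is,
to first order, the exponential of their sum. This sum has no higher degree than the polynomial of a single cycle.
The argument covers strategies that vary the restart length, such as that of \cite{BJK09}, as long as the stated bounds are respected.

The theorem also applies to sequences of finite matrices. For example, let $0<a<b$, take the space $\R\times L^2(a,b)$, and define
\[
T_0(\xi,y)=\big(0,\ x(y+\xi)\big),\qquad T_\lambda(\xi,y)=\big(\lambda\xi,\ x^{(n)}(y+\xi)-\lambda\xi\big).
\]
Here $x^{(n)}$ is the step function equal to the midpoint $x_i$ on the $i$th of $n\ge|\lambda|^{-c}$ equal subintervals.
Then (H1)--(H5) hold with $E=[a,b]$, $w=(1,0)$ and $\tn{(\xi,y)}^2=\xi^2+\|y+\xi\|_{L^2}^2$.
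The pairs in which $y$ is constant on each subinterval form an invariant subspace. In its natural orthonormal basis, $T_\lambda$ is the matrix
\[
\begin{bmatrix}\lambda&0\\ \V{v}&\operatorname{diag}(x_1,\dots,x_n)\end{bmatrix},\qquad v_i=(x_i-\lambda)\sqrt{(b-a)/n}.
\]
For $\lambda>0$ it has positive eigenvalues and a uniformly well-conditioned basis of eigenvectors.
A pair $(\xi,y)$ is cyclic whenever $\xi\ne0$ and $y+\xi\ne0$ almost everywhere.
Theorem~\ref{thm:generic} applies to the initial residuals obtained from any such pair by averaging $y$ over the subintervals.

\section{Stagnation of restarted GMRES for the pinned Stokes system}
\label{SEC:stokes}

We return to the matrix \eqref{T} with $0<\tau\le1$. We say that GMRES($m$) \emph{stalls} if, for every right-hand side,
there is a nonempty open cone of initial guesses, with vertex at the solution, from which $\|r_k\|\ge\frac12\|r_0\|>0$ for all $k$.
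We shall apply Lemma~\ref{lem:trap} directly. In this section all constants depend only on $\mathcal{T}_0$, unless stated otherwise.
In particular, they are independent of $h$, $\tau$ and the choice of $K_1$.

The continuous Schur complement, or Cosserat operator, is defined on $L^2(\Omega)$ by
\begin{equation}
\Cs p=\nabla\cdot\V{u},\qquad\text{where }\V{u}\in H_0^1(\Omega)^2\text{ solves }\Delta\V{u}=\nabla p .
\label{cosserat}
\end{equation}
It is self-adjoint, with spectrum in $[0,1]$. With the area function $\rho$ of Section~\ref{SEC:formulation}, put
\[
a_m=\min\big\{\|q(\Cs)\rho\|_{L^2}:\ q\in\Q_m,\ |q|=1\big\}.
\]

\begin{lem}
\label{lem:limit}
For $j\ge1$ we have $\|G^j\rho-\Cs^j\rho\|_{L^2}\le C^jh^{1/4}$.
\end{lem}

\begin{proof}
Let $p\in H^{1/4}(\Omega)$, and let $\V{u}$ be as in \eqref{cosserat}. Regularity for the Dirichlet Laplacian on Lipschitz domains
\cite{JK95} gives $\|\V{u}\|_{H^{5/4}}\le C\|p\|_{H^{1/4}}$. In particular, $\Cs$ is bounded on $H^{1/4}(\Omega)$.

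Let $Q_h$ be the $L^2$ projection onto piecewise constants, $I_h$ the Crouzeix--Raviart interpolant, and $\nabla_h$ the elementwise gradient.
Then $\nabla_hI_h\V{u}=Q_h\nabla\V{u}$. Moreover, $G_0Q_hp=\nabla_h\cdot\V{u}_h$, where the Crouzeix--Raviart function $\V{u}_h$ satisfies
$(\nabla_h\V{u}_h,\nabla_h\V{v})=(p,\nabla_h\cdot\V{v})$ for all discrete $\V{v}$.
For $\V{v}=\V{u}_h-I_h\V{u}$ this gives
\[
\|\nabla_h\V{v}\|_{L^2}^2=(pI-\nabla\V{u},\nabla_h\V{v}).
\]
The rows of $pI-\nabla\V{u}$ are divergence free and lie in $H^{1/4}$. Their lowest-order Raviart--Thomas interpolants are therefore
piecewise constant with continuous normal components, and hence orthogonal to the rows of $\nabla_h\V{v}$.
The interpolation error is at most $Ch^{1/4}\|p\|_{H^{1/4}}$ \cite{EG21}. It follows that
$\|G_0Q_hp-Q_h\Cs p\|_{L^2}\le Ch^{1/4}\|p\|_{H^{1/4}}$.
The same bound holds for $\|Q_h\Cs p-\Cs p\|_{L^2}$. By the embedding $H^{1/4}\subset L^{8/3}$, it also holds for the pinning term, since
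$\|p\|_{L^2(K_1)}\le|K_1|^{1/8}\|p\|_{L^{8/3}}$. Thus
\[
\|(GQ_h-\Cs)p\|_{L^2}\le Ch^{1/4}\|p\|_{H^{1/4}} .
\]
Finally, $\rho=Q_h\rho$ belongs to $H^{1/4}(\Omega)$, and
$G^j\rho-\Cs^j\rho=\sum_{i<j}(GQ_h)^{j-1-i}(GQ_h-\Cs)\Cs^i\rho$.
\end{proof}

\begin{lem}
\label{lem:stall}
There is a constant $C_1$ such that GMRES($m$) stalls whenever $a_m\ge C_1^mh^{1/4}$.
\end{lem}

\begin{proof}
We multiply the Euclidean inner product by $h^2$, which does not change the iteration.
On pressures it becomes $\int_\Omega pp'/\rho$, and $\|T\|\le C$. Let $z$ be the normalization of $(\V{0},\rho)$.
Since $G_0p$ has mean zero,
\[
\ip{T(\V{u},p)}{(\V{0},\rho)}=\int_\Omega Gp=\tau\int_{K_1}p .
\]
Hence $\|T^*z\|\le Ch$. For $q\in\Q_m$ it follows that
\[
\|q(T)\|\le C^m|q|,\qquad \|q(T)^*z\|\le C^mh|q| .
\]
The pressure component of $q(T)(\V{0},\rho)$ is $q(G)\rho$. If $C_1$ is large, Lemma~\ref{lem:limit} gives
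$\|q(G)\rho\|_{L^2}\ge\frac12a_m|q|$. Thus \eqref{trap} holds with $\kappa=C^m/a_m$ and $\gamma=C^mh/a_m$, and
$\gamma\kappa\le(C/C_1)^{2m}h^{1/2}\le1/32$ for large $C_1$.
Lemma~\ref{lem:trap} and homogeneity give an open cone of initial residuals that stagnate.
Since $T$ is invertible, it corresponds to an open cone of initial errors.
\end{proof}

\begin{thm}
\label{thm:stokes}
Consider GMRES($m$) in the Euclidean inner product for the matrix \eqref{T}, with $0<\tau\le1$.
\begin{itemize}
\item[(i)] Suppose that $\mathcal{T}_0$ has a vertex in the interior of a side of $\Omega$ at which exactly two or three triangles meet,
and that these do not all have the same area. Then for every $m$ there is $h_0>0$, depending on $m$ and $\mathcal{T}_0$, such that GMRES($m$) stalls for all $h<h_0$.
\item[(ii)] Every polygon $\Omega$ has a triangulation $\mathcal{T}_0$ and a constant $c_1>0$ such that GMRES($m$) stalls whenever $1\le m\le c_1\log(1/h)$.
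\end{itemize}
\end{thm}

\begin{proof}
In case (i), Lemma~\ref{lem:grade} gives $a_m>0$ for every $m$.
For (ii), Lemma~\ref{lem:ac} gives a triangulation with $a_m\ge C^{-m}$ for every $m$.
Both assertions now follow from Lemma~\ref{lem:stall}.
\end{proof}

For the meshes in (ii) and fixed $\tau$, Proposition~\ref{pro:suff}(i) shows that the order $\log(1/h)$ is exact.
Proposition~\ref{pro:suff}(ii) shows that pinning is the cause. With the same meshes, preconditioner and inner product,
a fixed restart length solves the consistent unpinned system at a uniform rate from every initial guess.
The mechanism also relies on unequal element areas. In the Euclidean inner product, the right and left null vectors of the
unpinned matrix are $(\V{0},1)$ and $(\V{0},\rho)$, and these are parallel when $\rho$ is constant.

\section{Conclusions}
\label{SEC:conclusions}

For almost singular operators with a regular left null vector, the logarithmic delay of full GMRES becomes a minimum restart length.
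Theorem~\ref{thm:threshold} identifies this length as $(1+o(1))\log(1/|\lambda|)/g_0$ under (H1)--(H3).
Under (H4) and (H5), Theorem~\ref{thm:generic} shows that the same threshold governs every cyclic initial residual.
For the pinned WG Stokes system, Theorem~\ref{thm:stokes} shows that the convergence guarantee of \cite{HW24} cannot be extended to
any fixed restart length. A guarantee is recovered by letting the restart length grow logarithmically or, for consistent data, by leaving the pressure unpinned.

The Stokes results are less complete than the general ones. They are two-dimensional, they give the order of the threshold but not its constant,
and they show failure for open sets of initial guesses. We have not shown failure from the zero initial guess for particular data $\V{f}$ and $\V{g}$,
and the results do not conflict with the computations in \cite{HW24}.

\appendix

\section{Two spectral properties of the Cosserat operator}
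\label{appendix}

We write $z=x+iy$ and use the Wirtinger derivatives $\partial$ and $\bar\partial$.
The complex-variable approach to $\Cs$ goes back to Friedrichs \cite{Fri37}.

\begin{lem}
\label{lem:grade}
Under the hypothesis of Theorem~\ref{thm:stokes}(i), $q(\Cs)\rho\ne0$ for every nonzero polynomial $q$.
\end{lem}

\begin{proof}
We first describe the real eigenfunctions. Let $\Cs p=\sigma p$, let $\V{u}$ be as in \eqref{cosserat}, and put $U=u_1+iu_2$, so that
$2\partial U=\nabla\cdot\V{u}+i\operatorname{curl}\V{u}$. We have
\[
\|\nabla\cdot\V{u}\|_{L^2}^2+\|\operatorname{curl}\V{u}\|_{L^2}^2=\|\nabla\V{u}\|_{L^2}^2=\sigma\|p\|_{L^2}^2 .
\]
If $\sigma=0$, then $\V{u}=0$ and $p$ is constant. If $\sigma=1$, then $\operatorname{curl}\V{u}=0$ and $p=2\bar\partial\bar U$.
In that case $\int_\Omega p\varphi=0$ for every $\varphi$ holomorphic near $\overline\Omega$.

Now let $0<\sigma<1$ and $k=2\sigma-1$. The equation $\sigma\Delta\V{u}=\nabla(\nabla\cdot\V{u})$ says that
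$f=\overline{\partial U}-k\,\partial U\in L^2(\Omega)$ is holomorphic. Moreover,
\[
(1-k^2)\partial U=\bar f+kf,\qquad \sigma p=\frac{2\operatorname{Re}f}{1-k}.
\]
Take a point in the interior of a side, and choose coordinates in which $\Omega$ is locally an upper half-disk about this point.
With $F'=f$, integration gives
\[
(1-k^2)U=2iy\bar f+kF+\bar H
\]
in the half-disk, for some holomorphic $H$. Cauchy's estimates give $yf'\in L^2$ on a smaller half-disk.
There $y\bar f$ belongs to $H^1$, and it has zero trace on the diameter because $f\in L^2$.
Hence $F$ and $H$ belong to $H^1$, and $kF+\bar H=0$ on the diameter.

If $k\ne0$, the function $-\overline{H(\bar z)}/k$ continues $F$ holomorphically across the diameter, so $p$ is analytic near the chosen point.
If $k=0$, then $H=0$ and $U=2iy\bar f$. Since $\partial U=\bar f$, the function $U$ is real analytic, and this identity holds throughout $\Omega$.
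Thus $|U|$ equals $2|f|$ times the distance to the line containing the side.
Applying this to two sides on different lines gives $f=0$ and $p=0$.

Suppose that $q(\Cs)\rho=0$ with $q\ne0$. Then $\rho$ is a finite sum of eigenfunctions.
Place the vertex of the hypothesis at the origin, with $\Omega$ locally above the real axis.
We can write $\rho=p_1+p_2$, where $\Cs p_1=p_1$ and $p_2$ is analytic near the origin.
Let $\varphi_\epsilon(z)=(z+i\epsilon)^{-2}$ with small $\epsilon>0$. Then $\int_\Omega p_1\varphi_\epsilon=0$.
Near the origin $\rho$ depends only on the polar angle $\vartheta$, and splitting the integral at $|z|=\epsilon$ gives
\[
\int_\Omega\rho\varphi_\epsilon=c_\rho\log(1/\epsilon)+O(1),\qquad c_\rho=\int_0^\pi\rho(\vartheta)e^{-2i\vartheta}\,d\vartheta .
\]
The corresponding coefficient for a constant is zero, and $p_2-p_2(0)=O(|z|)$. Hence $\int_\Omega p_2\varphi_\epsilon=O(1)$, and so $c_\rho=0$.

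On the other hand, if $\rho$ jumps by $J_j$ at the angles $\vartheta_j\in(0,\pi)$, then
$c_\rho=-\sum_jJ_je^{-i\vartheta_j}\sin\vartheta_j$. There are one or two terms, the real numbers $J_j$ are not all zero,
and the numbers $e^{-i\vartheta_j}$ are linearly independent over $\R$. Thus $c_\rho\ne0$, a contradiction.
\end{proof}

The next proof combines the corner solutions that generate the essential spectrum of $\Cs$ \cite{CCDL15}
with Cook's method from scattering theory \cite{RS79}.

\begin{lem}
\label{lem:ac}
On every polygon, $\Cs$ has nonempty absolutely continuous spectrum. There is a triangulation $\mathcal{T}_0$ for which $a_m\ge C^{-m}$ for all $m\ge1$.
\end{lem}

\begin{proof}
We extend $\Cs$ complex-linearly. Choose a corner of angle $\omega\in(0,\pi)$, and polar coordinates $(r,\vartheta)$ in which $\Omega$
coincides near the corner with the sector $W=\{|\vartheta|<\omega/2\}$. For $\xi\in(1,2)$ and $\zeta=i\xi$, put
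\[
p_\xi=z^{\zeta-1}+\bar z^{\zeta-1},\qquad U_\xi=\tfrac12z\bar z^{\zeta-1}+A_\xi z^\zeta+B_\xi\bar z^\zeta,
\]
where $A_\xi=-\sin\omega/(2\sin\zeta\omega)$ and $B_\xi=-\frac12\cos\omega-A_\xi\cos\zeta\omega$.
Let $V_\xi$ be obtained from $U_\xi$ by interchanging $z$ and $\bar z$. Define the complex vector field $\V{u}_\xi$ by
$u_1+iu_2=U_\xi$ and $u_1-iu_2=V_\xi$. Direct substitution shows that $\V{u}_\xi$ vanishes on both sides of $W$, and that
\[
\Delta\V{u}_\xi=\nabla p_\xi,\qquad \nabla\cdot\V{u}_\xi=\partial U_\xi+\bar\partial V_\xi=\sigma(\xi)p_\xi,\qquad
\sigma(\xi)=\frac12-\frac{\xi\sin\omega}{2\sinh\xi\omega}.
\]
Note that $\sigma'>0$ on $[1,2]$.

Take a nonzero function $b\in C_c^\infty(1,2)$, and set
\[
p(t)=\int b(\xi)e^{it\sigma(\xi)}p_\xi\,d\xi,\qquad \V{u}(t)=\int b(\xi)e^{it\sigma(\xi)}\V{u}_\xi\,d\xi .
\]
For each $t$, the functions $rp(t)$ and $\V{u}(t)$ are smooth in $\vartheta$ and are Schwartz functions of $\log r$.
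They satisfy $\Delta\V{u}(t)=\nabla p(t)$ and $\partial_tp(t)=i\nabla\cdot\V{u}(t)$. Plancherel's theorem in $\log r$ gives
\begin{equation}
\big(p(t+t'),p(t')\big)_{L^2(W)}=\int e^{it\sigma(\xi)}|b(\xi)|^2n(\xi)\,d\xi
\label{plancherel}
\end{equation}
with a positive continuous function $n$. The phase in the integrals defining $p(t)$ and $\V{u}(t)$ has derivative $\log r+t\sigma'(\xi)$.
For each fixed $r_1>0$, integration by parts in $\xi$ therefore shows that $p(t)$, $\V{u}(t)/r$ and $\nabla\V{u}(t)$ are $O(t^{-2})$
in $L^2(W\cap\{r>r_1\})$ as $t\to+\infty$.

Let $\chi$ be a smooth cutoff that equals one near the corner and is supported where $\Omega$ and $W$ coincide.
Then $\chi\V{u}(t)\in H_0^1(\Omega)^2$, and $\Delta(\chi\V{u}(t))-\nabla(\chi p(t))=O(t^{-2})$ in $L^2$. Consequently,
\[
\partial_t(\chi p(t))-i\Cs(\chi p(t))=O(t^{-2})\quad\text{in }L^2(\Omega),
\]
and the limit $\psi=\lim_{t\to+\infty}e^{-it\Cs}\chi p(t)$ exists. Letting $t'\to+\infty$ in \eqref{plancherel}, we get
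\[
(e^{it\Cs}\psi,\psi)_{L^2(\Omega)}=\int e^{it\sigma(\xi)}|b(\xi)|^2n(\xi)\,d\xi .
\]
Thus $\psi\ne0$, and its spectral measure is absolutely continuous because $\sigma'>0$.

The indicator functions of the triangles in all uniform refinements of a given mesh span a dense subspace of $L^2(\Omega)$.
Hence some refinement contains a triangle $K$ with $(\one_K,\psi)\ne0$. Splitting $K$ at its centroid gives another conforming mesh,
whose area function differs from the first by $-\frac23|K|\one_K$. At least one of the two area functions is not orthogonal to $\psi$.
We take the corresponding mesh as $\mathcal{T}_0$.

The spectral measure of $\rho$ then has a nonzero absolutely continuous part. Its density is bounded below on some set
$Y\subset[0,1]$ of positive measure, so $\|q\|_{L^2(Y)}\le C\|q(\Cs)\rho\|_{L^2}$.
By Chebyshev's inequality, $|q(x)|\le C\|q(\Cs)\rho\|_{L^2}$ on a subset of $Y$ of measure at least $|Y|/2$.
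For $q\in\Q_m$, \eqref{remez} now gives $\max_{x\in[0,1]}|q(x)|\le C^m\|q(\Cs)\rho\|_{L^2}$.
The Bernstein--Walsh inequality and Cauchy's estimates give $|q|\le C^m\max_{x\in[0,1]}|q(x)|$, which completes the proof.
\end{proof}

\end{document}
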